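# Minimax Rates for the Skewness Matrix of Hidden Truncation Hyperbolic Distributions and of Their Mixtures with Distinct Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound is proved for estimation of the $p\times q$ skewness matrix of a hidden truncation hyperbolic (HTH) distribution, and an estimator that attains it is given. Finite mixtures with a known number of components and distinct locations are included. On a compact parameter set whose interior contains a point of zero skewness, the minimax rate is $n^{-1/2}$ for $q=1$ and $n^{-1/(2q+4)}$ for each fixed $q\ge2$. The local minimax rates for the skewness and scale matrices are determined at every parameter point. The Fisher information is shown to be nonsingular exactly when no skewness matrix has two equal columns. Consequences for the selection of $q$ are derived, and the results are extended to the canonical fundamental skew-$t$ distribution.

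## 1 Introduction

In model-based clustering, each cluster is described through the parameters of one mixture component. Murray, Browne and McNicholas (2017) introduce the hidden truncation hyperbolic (HTH) distribution for this purpose and fit the density
$$
f_{\vartheta}(\mathbf x)=\sum_{g=1}^G\pi_g f_{\rm HTH}(\mathbf x\mid\boldsymbol\mu_g,\boldsymbol\Sigma_g,\boldsymbol\Lambda_g,\lambda_g,\omega_g). \tag{1}
$$
Here $\boldsymbol\Lambda_g$ is a $p\times q$ skewness matrix, and the cases $q=1$ and $q>1$ are called HTHu and HTHm. They observe that $\boldsymbol\Lambda_g$ can be recovered only up to the order of its columns, and they appeal to identifiability in support of the usual likelihood asymptotics. They select $q$ by the Bayesian information criterion (BIC) and propose information-based standard errors for $\boldsymbol\Lambda_g$ as future work.

It is determined herein how accurately $\boldsymbol\Lambda_g$ can be estimated from $n$ observations, when $G$ is known and the locations are distinct. The two cases differ sharply. On a compact parameter set whose interior contains zero skewness, the minimax rate is $n^{-1/2}$ for HTHu. For HTHm it is $n^{-1/(2q+4)}$, and the rate for $\boldsymbol\Sigma_g$ is $n^{-1/(q+2)}$. The loss occurs even for a single component with known $\boldsymbol\mu$, $\lambda$ and $\omega$. It comes from pairs of HTH distributions whose skewness matrices are of order $\varepsilon$ apart and whose Hellinger distance is $O(\varepsilon^{q+2})$.

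Background is given in Section 2, and these pairs are constructed in Section 3. Identifiability results are then proved (Section 4) and used to show that the lower bound is attained (Section 5). Standard errors, the selection of $q$ and special cases are treated in Section 6, and examples follow in Section 7.

## 2 Background

### 2.1 The HTH Distribution

An HTH random vector has the representation
$$
\mathbf X=\boldsymbol\mu+\sqrt W\,\mathbf Y,\qquad \mathbf Y=\boldsymbol\Lambda\mathbf U+\boldsymbol\Sigma^{1/2}\mathbf Z. \tag{2}
$$
The $q$ entries of $\mathbf U$ are independent standard half-normal variables, $\mathbf Z\sim\mathcal N_p(\mathbf 0,\mathbf I_p)$, and $W$ has density proportional to $w^{\lambda-1}\exp\{-\omega(w+1/w)/2\}$ on $(0,\infty)$. These three are independent, and $\mathbf Y$ is a canonical fundamental skew-normal vector (Arellano-Valle and Genton, 2005).

The integers $p,q,G\ge1$ are fixed throughout, and $q>p$ is allowed. Let $\Theta$ be the set of parameters $\vartheta$ in (1) with $\pi_g>0$, $\sum_g\pi_g=1$, $\omega_g>0$, $\boldsymbol\Sigma_g$ positive definite, and $\boldsymbol\mu_1,\dots,\boldsymbol\mu_G$ **distinct**. Some restriction of this last kind is needed. For $q=1$, consider an equal mixture of two components that differ only in the sign of $\boldsymbol\Lambda$. It replaces $U$ by a normal variable, so it depends on $(\boldsymbol\Sigma,\boldsymbol\Lambda)$ only through $\boldsymbol\Sigma+\boldsymbol\Lambda\boldsymbol\Lambda^\top$. The unrestricted identifiability statement of Murray et al. (2017, Corollary 1) is therefore not used.

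Write $\boldsymbol\Lambda_{\cdot j}$ for the $j$th column of $\boldsymbol\Lambda$. Skewness matrices are compared by
$$
d(\boldsymbol\Lambda,\boldsymbol\Lambda')=\min_{\mathbf P}\max_j\|\boldsymbol\Lambda_{\cdot j}-(\boldsymbol\Lambda'\mathbf P)_{\cdot j}\|,
$$
where $\mathbf P$ runs over permutation matrices. The same notation is used for vectors, viewed as matrices with one row. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 Singular Information and Rates of Estimation

The information matrix of the skew-normal distribution is singular at symmetry (Azzalini, 1985), and the rate there is $n^{-1/6}$ (Chiogna, 2005). This singularity at symmetry is absent for the classical skew-$t$ distribution (Azzalini and Genton, 2008; Ley and Paindaveine, 2010). Hallin and Ley (2012, 2014) characterize such singularities in skew-symmetric families. They show that, for univariate families with a scalar skewness parameter, the rate at symmetry is never worse than $n^{-1/8}$. Ho and Nguyen (2019) find singularities of arbitrarily high order in univariate skew-normal mixtures, where they arise from interactions between components. The singularities studied herein arise within one component, from interactions between its hidden variables.

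Several ideas are borrowed from the theory of finite mixtures. These are moment matching (Wu and Yang, 2020), the distinction between pointwise and local minimax rates (Heinrich and Kahn, 2018), and reduction to univariate projections (Doss et al., 2023). The rate $n^{-1/(2m)}$ found below for a nonzero column repeated $m$ times is the analogue of the rate for $m$ equally weighted atoms (Hundrieser et al., 2025). Zero columns need a different construction, because $\boldsymbol\Sigma$ absorbs the second power sum of the columns.

### 2.3 The Half-Normal Distribution

Let $h(s)={\rm E}(e^{isU_1})$, and let $\kappa_l$ be the $l$th cumulant of $U_1$. In particular, $\kappa_1=\sqrt{2/\pi}$ and $\kappa_2=1-2/\pi$.

**Lemma 1.**

(a) *The function $h$ is entire, and $|h(s)|\le Ce^{C|s|^2}$. It and each of its derivatives have polynomial growth on $\{s:{\rm Re}(s^2)\ge0\}$.*

(b) *On $\mathbb R$, the function $\zeta=\log h$ is real analytic, and $sh(s)\to i\kappa_1$ as $|s|\to\infty$. For $l\ge1$, both $\zeta^{(l)}(s)$ and $s^l\zeta^{(l)}(s)$ are bounded, and $h^l\zeta^{(l)}$ is a polynomial in $h$ and its derivatives.*

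(c) *For every $l\ge1$, $\zeta^{(l)}(0)=i^l\kappa_l\ne0$.*

*Proof.* Integration by parts gives $h'=-sh+i\kappa_1$, so that
$$
h(s)=e^{-s^2/2}+i\kappa_1s\int_0^1e^{-s^2(1-u^2)/2}\,du .
$$
These two identities give (a), and they show that ${\rm Re}\,h>0$ on $\mathbb R$. Repeated integration by parts in ${\rm E}\{(iU_1)^le^{isU_1}\}$ gives $h^{(l)}(s)\sim i\kappa_1(-1)^l\,l!\,s^{-l-1}$ as $|s|\to\infty$ on $\mathbb R$. Part (b) follows because $\zeta^{(l)}$ is a linear combination of products of ratios $h^{(j)}/h$ whose orders $j\ge1$ sum to $l$.

The cumulant generating function of $U_1$ is $s^2/2+\log(1+\kappa_1\int_0^se^{-u^2/2}du)$. Hence $\kappa_l$ is a polynomial in $\kappa_1$ with rational coefficients and leading term $(-1)^{l-1}(l-1)!\,\kappa_1^l$. It is nonzero because $\pi$ is transcendental. ∎

## 3 A Lower Bound for the Skewness Matrix

### 3.1 Overview

Let $k$ be the number of zero columns of $\boldsymbol\Lambda$. Let $m$ be the largest multiplicity of a nonzero column, with $m=0$ if there is none. Define
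$$
\big(r(\boldsymbol\Lambda),\,r^*(\boldsymbol\Lambda)\big)=
\begin{cases}(\max\{m,1\},\ 2),&k\le1,\\ (\max\{m,k+2\},\ k+2),&k\ge2.\end{cases}
$$
When a point $\vartheta^\circ\in\Theta$ is given, write $r_g=r(\boldsymbol\Lambda_g^\circ)$ and $r_g^*=r^*(\boldsymbol\Lambda_g^\circ)$.

**Theorem 1.** *Let $\mathcal O$ be a neighbourhood of $\vartheta^\circ$ in $\Theta$. There is $c>0$ such that, for all $n$, all $g$ and all estimators based on $n$ independent observations,*
$$
\sup_{\vartheta\in\mathcal O}{\rm E}_\vartheta\, d(\hat{\boldsymbol\Lambda}_g,\boldsymbol\Lambda_g)\ge cn^{-1/(2r_g)},\qquad
\sup_{\vartheta\in\mathcal O}{\rm E}_\vartheta\|\hat{\boldsymbol\Sigma}_g-\boldsymbol\Sigma_g\|\ge cn^{-1/r_g^*}.
$$

### 3.2 Matching All Power Sums but One

For real vectors $\mathbf a$ and $\mathbf b$ of equal length, write $\Delta_l=\sum_j(a_j^l-b_j^l)$. If $A(x)=\prod_j(x-a_j)$ and $B(x)=\prod_j(x-b_j)$, then for large $x$,
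$$
\log\{A(x)/B(x)\}=-\sum_{l\ge1}\Delta_l\,x^{-l}/l. \tag{3}
$$

**Lemma 2.**

(a) *For $m\ge1$, there are $\mathbf a,\mathbf b\in\mathbb R^m$ with $d(\mathbf a,\mathbf b)>0$ and $\Delta_l=0$ for $1\le l<m$.*

(b) *For $k\ge2$, there are $\mathbf a,\mathbf b\in\mathbb R^k$ such that $\mathbf b$ has a zero entry, $\mathbf a$ has none, and*
$$\Delta_2\neq0,\qquad \Delta_1=\Delta_3=\dots=\Delta_{k+1}=0 .$$

*Proof.* For (a), take $B(x)=\prod_{j=1}^m(x-j)$ and $A=B+c$, with $c$ small enough that $A$ has $m$ real roots, and apply (3).

For (b), put
$$
Q(x)=\prod_{j=1}^{k-2}(x-j),\qquad B(x)=x(x-\beta)Q(x)=\sum_jB_jx^j .
$$
The coefficient of $x^{-1}$ in the Laurent series of $B(x)e^{-\tau/x^2}$ is
$$
-\tau\,(B_1-\tau B_3/2!+\tau^2B_5/3!-\cdots).
$$
The expression in parentheses is a polynomial in $(\beta,\tau)$ that equals $-\beta Q(0)$ at $\tau=0$. By the implicit function theorem, it vanishes for a real $\beta=\beta(\tau)=O(\tau)$.

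With this $\beta$, let $A$ be the polynomial part of the Laurent series. It is monic of degree $k$ and, coefficient by coefficient,
$$
A(x)=(x^2-\beta x-\tau)Q(x)+O(\tau^2).
$$
For small $\tau>0$, it has a real root near each of $1,\dots,k-2$. Also $A(\sqrt\tau y)/\tau\to(y^2-1)Q(0)$, so it has a root in each of $(\sqrt\tau/2,2\sqrt\tau)$ and $(-2\sqrt\tau,-\sqrt\tau/2)$. Thus all $k$ roots of $A$ are real and nonzero.

Fix such a $\tau$. By the choice of $\beta$, we have $A(x)/B(x)=e^{-\tau/x^2}+O(x^{-k-2})$ as $x\to\infty$. Comparison with (3) gives $\Delta_2=2\tau$ and the other identities. ∎

### 3.3 Proof of Theorem 1

Only $(\boldsymbol\Lambda_g,\boldsymbol\Sigma_g)$ is varied, and the index $g$ is dropped. Fix a unit vector $\mathbf v$. Two curves $(\boldsymbol\Lambda^a_\varepsilon,\boldsymbol\Sigma^a_\varepsilon)$ and $(\boldsymbol\Lambda^b_\varepsilon,\boldsymbol\Sigma^b_\varepsilon)$ through $(\boldsymbol\Lambda^\circ,\boldsymbol\Sigma^\circ)$ are defined below, together with an order $R$. In each case, the second curve is obtained by using $\mathbf b$ in place of $\mathbf a$.

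*Construction A.* Suppose that a column $\boldsymbol\xi$ of $\boldsymbol\Lambda^\circ$ occurs exactly $R\ge1$ times. Take $\mathbf a,\mathbf b\in\mathbb R^R$ from Lemma 2(a), replace these columns by $\boldsymbol\xi+\varepsilon a_j\mathbf v$, and keep $\boldsymbol\Sigma^\circ$.

*Construction B.* Suppose that there are exactly $k\ge2$ zero columns, and put $R=k+2$. Take $\mathbf a,\mathbf b$ from Lemma 2(b), replace these columns by $\varepsilon a_j\mathbf v$, and set
$$
\boldsymbol\Sigma^a_\varepsilon=\boldsymbol\Sigma^\circ-\kappa_2\varepsilon^2\|\mathbf a\|^2\mathbf v\mathbf v^\top .
$$

The log-characteristic function of $\mathbf Y$ in (2) is $-\mathbf t^\top\boldsymbol\Sigma\mathbf t/2+\sum_j\zeta(\mathbf t^\top\boldsymbol\Lambda_{\cdot j})$. For fixed $\mathbf t$ and small $\varepsilon$, its difference between the two curves is, respectively,
$$
\sum_{l\ge1}\frac{(\varepsilon\mathbf t^\top\mathbf v)^l}{l!}\zeta^{(l)}(\mathbf t^\top\boldsymbol\xi)\Delta_l
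\qquad\text{or}\qquad
\sum_{l\ge1,\ l\ne2}\frac{(i\varepsilon\mathbf t^\top\mathbf v)^l}{l!}\kappa_l\Delta_l .
$$
Both sums are $O(\varepsilon^R)$.

Let $f_\varepsilon$ be the density of $\mathbf Y$ along either curve. Differentiating the normal density of $\mathbf Y$ given $\mathbf U$ yields
$$
\partial_\varepsilon^jf_\varepsilon(\mathbf y)/f_\varepsilon(\mathbf y)={\rm E}_\varepsilon\{P_{j,\varepsilon}(\mathbf Y,\mathbf U)\mid\mathbf Y=\mathbf y\},
$$
where the polynomial $P_{j,\varepsilon}$ has degree at most $2j$ and bounded coefficients for small $|\varepsilon|$. By Jensen's inequality, each moment of each such ratio is bounded uniformly in $\varepsilon$. This has two consequences.

First, $\partial^j_\varepsilon f_\varepsilon$ is integrable, and its Fourier transform is the $j$th derivative in $\varepsilon$ of the characteristic function. The derivatives of $f^a_\varepsilon$ and $f^b_\varepsilon$ of order less than $R$ therefore agree at $\varepsilon=0$, and so do those of their square roots.

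Second, $\partial_\varepsilon^R\sqrt{f_\varepsilon}$ is $\sqrt{f_\varepsilon}$ times a polynomial in the ratios, so it is bounded in $L^2$. Taylor's formula with integral remainder and Minkowski's inequality now give
$$
\big\|\sqrt{f^a_\varepsilon}-\sqrt{f^b_\varepsilon}\big\|_2\le C\varepsilon^R .
$$

An observation from (1) is obtained from $\mathbf Y$ by a randomization that is the same along both curves, and this cannot increase Hellinger distance. Hence the total variation distance between the laws of the two samples satisfies
$$
{\rm TV}_n\le C\sqrt n\,\varepsilon^R. \tag{4}
$$

We finish with Le Cam's two-point argument. If the two target values are at distance $\delta$, the triangle inequality shows that the two risks of any estimator sum to at least $\delta(1-{\rm TV}_n)$. Choose $\varepsilon=cn^{-1/(2R)}$, with $c$ so small that both points lie in $\mathcal O$ and ${\rm TV}_n\le1/2$.

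For small $\varepsilon$, an optimal matching pairs only columns that are equal in $\boldsymbol\Lambda^\circ$. Thus $d(\boldsymbol\Lambda^a_\varepsilon,\boldsymbol\Lambda^b_\varepsilon)=\varepsilon\, d(\mathbf a,\mathbf b)$. One of the constructions is available with $R=r_g$, which proves the first bound.

If $k\ge2$, Construction B has $\|\boldsymbol\Sigma^a_\varepsilon-\boldsymbol\Sigma^b_\varepsilon\|=\kappa_2|\Delta_2|\varepsilon^2$, which proves the second bound. If $k\le1$, apply the same argument with $R=1$ to the curves $(\boldsymbol\Lambda^\circ,\boldsymbol\Sigma^\circ+\varepsilon\mathbf v\mathbf v^\top)$ and $(\boldsymbol\Lambda^\circ,\boldsymbol\Sigma^\circ)$. ∎

Note that the law of $W$ plays no part in this proof. Furthermore, the two points can be perturbed slightly for each $n$, so the bound persists on any dense subset of $\mathcal O$. In particular, assuming full column rank when $q\le p$ does not help.

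## 4 Identifiability

To show that Theorem 1 is sharp, we must exclude further cancellation involving $\boldsymbol\mu$, $\lambda$, $\omega$ or the other components.

### 4.1 Notation

In this section and Section 5.2, replace $(W,\boldsymbol\Lambda,\boldsymbol\Sigma)$ by $(W/\omega,\sqrt\omega\boldsymbol\Lambda,\omega\boldsymbol\Sigma)$. This is a smooth reparameterization that preserves $r$ and $r^*$. With $\psi=\omega^2$, the density and moments of $W$ become
$$
\gamma(w)\propto w^{\lambda-1}e^{-(\psi w+1/w)/2},\qquad {\rm E}(W^{-z})=\omega^zK_{\lambda-z}(\omega)/K_\lambda(\omega), \tag{5}
$$
where $K_\nu$ is the modified Bessel function of the third kind.

For $\mathbf v\neq\mathbf 0$, the projection $\mathbf v^\top\mathbf X$ of (2) is univariate HTH with the same $q$, $\lambda$ and $\omega$. Its other parameters are $\mu=\mathbf v^\top\boldsymbol\mu$, $\sigma^2=\mathbf v^\top\boldsymbol\Sigma\mathbf v$ and $a_j=\mathbf v^\top\boldsymbol\Lambda_{\cdot j}$. Its characteristic function is
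$$
e^{i\mu t}\,{\rm E}\{\chi(\sqrt W t)\},\qquad \chi(s)=e^{-\sigma^2s^2/2}\prod_{j=1}^qh(a_js). \tag{6}
$$

Let $\mathcal B$ be the class of entire functions $B$ with $B(-s)=\overline{B(s)}$ for real $s$ and
$$
|B(s)|\le C(1+|s|)^Ce^{-c\,{\rm Re}(s^2)}\quad\text{for }|\arg s|\le\pi/4 .
$$
By Lemma 1(a), $\chi\in\mathcal B$. For $B\in\mathcal B$,
$$
{\rm E}\{B(\sqrt Wt)\}=0\ \text{ for all }t>0\quad\Longrightarrow\quad B=0. \tag{7}
$$
Indeed, the Mellin transform of the left side at $z>0$ is ${\rm E}(W^{-z/2})\int_0^\infty s^{z-1}B(s)\,ds$. The Mellin transform of $B$ therefore vanishes for $z>0$, and by analyticity for ${\rm Re}\,z>0$.

### 4.2 Separating the Components

Let $\mathcal R$ be the vector space of functions on $(0,\infty)$ that extend analytically to ${\rm Re}\,t>0$ with polynomial growth on ${\rm Re}\,t\ge1$. It is closed under multiplication by $t$.

**Lemma 3.**

(a) *If $B\in\mathcal B$ and $S(w)$ is $1$, $w$ or $\log w$, then $t\mapsto{\rm E}\{S(W)B(\sqrt Wt)\}$ belongs to $\mathcal R$.*

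(b) *If $R_g\in\mathcal R$, the real numbers $\mu_g$ are distinct, and the finite sum $\sum_ge^{i\mu_gt}R_g(t)$ vanishes for $t>0$, then every $R_g$ vanishes.*

*Proof.* The substitution $w=u/t$ turns the expectation in (a) into a constant multiple of
$$
t^{-\lambda}\int_0^\infty S(u/t)\,B(\sqrt{ut})\,u^{\lambda-1}\exp\Big(-\frac{\psi u}{2t}-\frac t{2u}\Big)du. \tag{8}
$$
For ${\rm Re}\,t\ge t_0>0$, the integrand is analytic in $t$ and is bounded by $C|t|^C(u+1/u)^Ce^{-ct_0u-t_0/(2u)}$. This proves (a).

The identity in (b) extends to ${\rm Re}\,t>0$. Let $\mu_1$ be the largest location and solve for $R_1$. Then $R_1(1-iy)=O(e^{-cy})$ as $y\to+\infty$. For large $N$, the function $F(t)=t^{-N}R_1(t)$ is bounded and analytic on ${\rm Re}\,t\ge1$. A nonzero function with these two properties satisfies $\int\log|F(1+iy)|(1+y^2)^{-1}dy>-\infty$ (Koosis, 1988, Chapter III). Hence $R_1=0$, and (b) follows by induction. ∎

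### 4.3 Separating the Mixing Variable

For $B\in\mathcal B$, the function $b(u)={\rm Re}\,B(\sqrt u)=\{B(\sqrt u)+B(-\sqrt u)\}/2$ extends to an entire function $\sum_jb_ju^j$. It decays exponentially as $u\to+\infty$. For ${\rm Re}\,z>0$ and any $T>0$,
$$
J_B(z):=\frac1{\Gamma(z)}\int_0^\infty u^{z-1}b(u)\,du=\frac1{\Gamma(z)}\Big\{\sum_{j\ge0}\frac{b_jT^{z+j}}{z+j}+\int_T^\infty u^{z-1}b(u)\,du\Big\}. \tag{9}
$$
The last expression extends $J_B$ to an entire function with $J_B(0)=b_0$. By Fubini's theorem, for $j=0,1$ and ${\rm Re}\,z>0$,
$$
\int_0^\infty u^{z-1}\,{\rm Re}\,{\rm E}\{W^jB(\sqrt{Wu})\}\,du={\rm E}(W^{j-z})\,\Gamma(z)J_B(z). \tag{10}
$$

We use the following theorem of Pólya (1926). For fixed $\omega>0$, the zeros of $\nu\mapsto K_\nu(\omega)$ are simple and purely imaginary, and the number with $0<{\rm Im}\,\nu\le T$ is asymptotic to $\pi^{-1}T\log T$.

**Lemma 4.** *Let $\chi$ be as in (6), let $\lambda_1,\lambda_2\in\mathbb R$ and let $\omega_1,\omega_2>0$. If*
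$$K_{\lambda_1-z}(\omega_1)J_\chi(z)=K_{\lambda_2-z}(\omega_2)F(z)$$
*for an entire function $F$, then $(\lambda_1,\omega_1)=(\lambda_2,\omega_2)$.*

*Proof.* We first show that $|J_\chi(z)|\le Ce^{C|z|}$. Write $z=x+iy$. For $x\ge1/2$, this follows from $|b(u)|\le e^{-\sigma^2u/2}$ and the inequality $|\Gamma(z)|\ge\Gamma(x)(\cosh\pi y)^{-1/2}$ (Olver et al., 2010, Eq. 5.6.7).

For $x\le1/2$, use (9) with $T=1+|z|$ and $1/\Gamma(z)=\Gamma(1-z)\sin(\pi z)/\pi$. By Lemma 1(a), $b$ has exponential type, so $\sum_j|b_j|T^j\le Ce^{CT}$. The claim then follows from
$$
|\Gamma(1-z)|\le\Gamma(1-x)\le2T^{1-x},\qquad \Big|\frac{\sin\pi z}{z+j}\Big|\le\pi e^{\pi|y|},\qquad\int_T^\infty u^{x-1}|b(u)|\,du\le CT^{x-1}.
$$

Because $J_\chi(0)=1$, Jensen's formula shows that $J_\chi$ has $O(T)$ zeros in $|z|\le T$ as $T\to\infty$. By Pólya's theorem, the two Bessel factors must then share at least $cT\log T$ distinct zeros in that disc. Their zeros lie on the lines ${\rm Re}\,z=\lambda_1$ and ${\rm Re}\,z=\lambda_2$, so $\lambda_1=\lambda_2$.

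Suppose that $\omega_1\ne\omega_2$. The function $y(x)=K_{i\tau}(e^x)$ solves $-y''+e^{2x}y=\tau^2y$. A common zero $i\tau$ therefore makes $\tau^2$ a Dirichlet eigenvalue of this operator on the interval between $\log\omega_1$ and $\log\omega_2$. The $j$th such eigenvalue is at least $\{j\pi/\log(\omega_2/\omega_1)\}^2$. This allows only $O(T)$ common zeros, a contradiction. ∎

### 4.4 Identifiability and Linear Independence

**Proposition 1.** *If $\vartheta,\vartheta'\in\Theta$ and $f_\vartheta=f_{\vartheta'}$, then $\vartheta$ and $\vartheta'$ agree up to the order of the components and the order of the columns of each skewness matrix.*

*Proof.* Take $\mathbf v\ne\mathbf 0$ such that $\mathbf x\mapsto\mathbf v^\top\mathbf x$ is injective on the finite set of all locations and skewness columns of $\vartheta$ and $\vartheta'$. Almost every $\mathbf v$ qualifies. Apply Lemma 3 to the difference of the projected characteristic functions, noting that ${\rm E}\{\chi(\sqrt Wt)\}\to1$ as $t\to0$. After relabelling, the locations and mixing proportions agree, and in each component
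$$
{\rm E}\{\chi(\sqrt Wt)\}={\rm E}\{\tilde\chi(\tilde W^{1/2}t)\},\qquad t>0,
$$
where tildes refer to $\vartheta'$. By (5), (10) and Lemma 4, $W$ and $\tilde W$ have the same parameters. Then $\chi=\tilde\chi$ by (7).

Comparing cumulants and using Lemma 1(c) gives $\sum_ja_j^l=\sum_j\tilde a_j^l$ for all $l\ge3$. Equivalently, $\sum_ja_j^3P(a_j)=\sum_j\tilde a_j^3P(\tilde a_j)$ for every polynomial $P$. The nonzero entries thus agree with multiplicity, and hence so do the numbers of zero entries. By the choice of $\mathbf v$, the columns agree up to order. Finally, $\mathbf v^\top\boldsymbol\Sigma_g\mathbf v=\mathbf v^\top\boldsymbol\Sigma_g'\mathbf v$ for almost every $\mathbf v$, so the scale matrices agree. ∎

An infinitesimal version is also needed. In (6), let $\xi$ run over the distinct nonzero values among the $a_j$, and let $m_\xi$ be their multiplicities. For real coefficients and any $N$, put
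$$
L(s)=\sum_{l=1}^N\alpha_l(is)^l+\sum_\xi\sum_{l=1}^{m_\xi}\beta_{\xi l}\,s^l\zeta^{(l)}(\xi s),
$$
$$
R(t)={\rm E}\big[\{\alpha_0+i\dot\mu t+\dot\lambda\log W-\dot\psi W/2+L(\sqrt Wt)\}\,\chi(\sqrt Wt)\big]. \tag{11}
$$
Because $l\le m_\xi$ in the double sum, Lemma 1 gives $L\chi\in\mathcal B$. Hence $R\in\mathcal R$.

**Proposition 2.** *If $R(t)=0$ for all $t>0$, then $\dot\mu$, $\dot\lambda$, $\dot\psi$, all $\alpha_l$ and all $\beta_{\xi l}$ are zero.*

*Proof.* Let $q'$ be the number of nonzero $a_j$. Substituting $w=u/t$ as in (8) gives
$$
\int_0^\infty\Big\{\alpha_0+i\dot\mu t+\dot\lambda\log\frac ut-\frac{\dot\psi u}{2t}+L(\sqrt{ut})\Big\}A_t(u)\,P_t(du)=0 .
$$
Here $P_t$ is the probability measure with density proportional to $e^{-t(\sigma^2u+1/u)/2}$, and
$$
A_t(u)=t^{q'/2}u^{\lambda-1}e^{-\psi u/(2t)}\prod_jh(a_j\sqrt{ut}).
$$
As $t\to\infty$, $P_t$ concentrates at $u=1/\sigma$, and every real power of $u$ is uniformly integrable. By Lemma 1(b), $|A_t(u)|\le Cu^{\lambda-1-q'/2}$, and $A_t$ converges locally uniformly to a nonzero multiple of this power. The terms of $L$ containing $\beta_{\xi l}$ are bounded. Division by $\int A_t\,dP_t$ therefore gives
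$$
i\dot\mu t+\sum_{l=1}^N\alpha_l\,i^l(t/\sigma)^{l/2}\{1+o(1)\}-\dot\lambda\log t=O(1).
$$
Working down from the highest power, $\alpha_l=0$ for $l\ge3$. The terms of order $t$ then give $i\dot\mu-\alpha_2/\sigma=0$, so $\dot\mu=\alpha_2=0$ because both are real. Next $\alpha_1=0$, and then $\dot\lambda=0$.

Put $B=(\alpha_0+L)\chi$. By (5) and (10), the remaining identity implies
$$
\dot\psi\,K_{\lambda+1-z}(\omega)J_\chi(z)=2\omega K_{\lambda-z}(\omega)J_B(z).
$$
Lemma 4 forces $\dot\psi=0$. Now (7) gives $B=0$, so $\alpha_0+L=0$ on $\mathbb R$. Setting $s=0$ gives $\alpha_0=0$.

For $j\ge1$, the coefficient of $s^j$ in $L$ is $(i^j\kappa_j/j!)\sum_{\xi,l}\beta_{\xi l}P^{(l)}(\xi)$, where $P(x)=x^j$. By Lemma 1(c), the sum vanishes for every polynomial $P$. Hermite interpolation shows that every $\beta_{\xi l}$ is zero. ∎

## 5 Parameter Estimation

### 5.1 Inequalities for Power Sums

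The next lemma shows, in particular, that no further power sum could have been matched in Lemma 2.

**Lemma 5.** *Let $\mathbf a,\mathbf b\in[-\tau,\tau]^m$ with $\tau\le1$. For $e\in\{0,2\}$, put $M_e=\max_{e<l\le e+m}|\Delta_l|$. With constants depending only on $m$:*

(a) $d(\mathbf a,\mathbf b)^{m+e}\le CM_e$;

(b) *for every smooth $F:[-1,1]\to\mathbb C$,*
$$
\Big|\sum_j\{F(a_j)-F(b_j)\}-\sum_{l=1}^{m+e}\frac{F^{(l)}(0)}{l!}\Delta_l\Big|\le C\tau M_e\max_{1\le l\le2m+2}\|F^{(l)}\|_\infty;
$$

(c) $|\Delta_2|\le CM_2^{2/(m+2)}$.

*Proof.* Sort both vectors increasingly, and let $I_j$ be the open interval between $a_j$ and $b_j$. Put $D=\sum_j{\rm sgn}(a_j-b_j)\mathbb I_{I_j}$. Then
$$
\sum_j\{F(a_j)-F(b_j)\}=\int F'D,\qquad \int x^{l-1}D=\Delta_l/l .
$$
If $j<j'$ and the intervals $I_j,I_{j'}$ carry opposite signs, the sorting places $I_j$ to the left of $I_{j'}$. There is thus no cancellation in $D$, and $D$ changes sign at most $m-1$ times. Choose a monic polynomial $\Pi$ of degree at most $m-1$, with roots in $[-\tau,\tau]$, such that $\Pi D$ has constant sign. Because $e$ is even,
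$$
\int x^e|\Pi D|=\Big|\int x^e\Pi D\Big|\le CM_e. \tag{12}
$$
Now $|D|\ge1$ on an interval of length $\delta=d(\mathbf a,\mathbf b)\le2$. On such an interval, the modulus of a monic polynomial of degree $j$ has integral at least $c\delta^{j+1}$. This proves (a).

For smooth $H$, let $\|H\|_*$ be the largest supremum on $[-\tau,\tau]$ of $|H|,\dots,|H^{(m-1)}|$. Newton interpolation at the roots of $\Pi$ gives $H=P+\Pi H_1$ with $\deg P<\deg\Pi$, and with $P=0$ if $\Pi=1$. The coefficients of $P$, and $|H_1|$ on $[-\tau,\tau]$, are at most $C\|H\|_*$. By (12),
$$
\Big|\int x^eHD\Big|\le C\|H\|_*M_e. \tag{13}
$$

For (b), the difference between $F'$ and its Taylor polynomial of degree $m+e-1$ is $x^{m+e}F_1(x)$. The derivatives of $F_1$ of orders $0,\dots,m-1$ are bounded by a constant times the maximum in (b). Apply (13) to $H=x^mF_1$. Each of its derivatives of order less than $m$ retains a factor $x$, which supplies the factor $\tau$.

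For (c), fix a smooth $S:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes outside $[-1,1]$. For $0<\varepsilon\le1$, write
$$
x=xS(x/\varepsilon)+x^2H(x),\qquad H(x)=\{1-S(x/\varepsilon)\}/x .
$$
Then $\|H\|_*\le C\varepsilon^{-m}$ and $|D|\le m$, so (13) gives $|\Delta_2|\le C(\varepsilon^2+\varepsilon^{-m}M_2)$. Take $\varepsilon=\{M_2/(2m)\}^{1/(m+2)}\le1$, or let $\varepsilon\to0$ if $M_2=0$. ∎

### 5.2 An Inverse Inequality

Let $\varphi_\vartheta$ be the characteristic function of (1). Let $\rho(\vartheta,\vartheta')$ be the distance between $\varphi_\vartheta$ and $\varphi_{\vartheta'}$ in $L^2$ of the standard normal measure on $\mathbb R^p$. The quantities that will be estimable at the usual rate are
$$
\boldsymbol\eta_g=(\pi_g,\ \boldsymbol\mu_g,\ \lambda_g,\ \omega_g,\ \boldsymbol\Lambda_g\mathbf 1_q,\ \boldsymbol\Sigma_g+\kappa_2\boldsymbol\Lambda_g\boldsymbol\Lambda_g^\top).
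$$
Given $\vartheta^\circ$, define
$$
\mathcal D(\vartheta,\vartheta')=\sum_g\Big\{\|\boldsymbol\eta_g-\boldsymbol\eta_g'\|+d(\boldsymbol\Lambda_g,\boldsymbol\Lambda_g')^{r_g}+\|\boldsymbol\Sigma_g-\boldsymbol\Sigma_g'\|^{r_g^*/2}\Big\}.
$$

**Proposition 3.** *Every $\vartheta^\circ\in\Theta$ has an open neighbourhood such that, for all $\vartheta,\vartheta'$ in it,*
$$
\mathcal D(\vartheta,\vartheta')\le C\rho(\vartheta,\vartheta'),\qquad \sum_gd(\boldsymbol\Lambda_g,\boldsymbol\Lambda_g^\circ)^4\le C\rho(\vartheta,\vartheta^\circ). \tag{14}
$$

The first inequality includes $|\omega_g-\omega_g'|\le C\rho$. It therefore suffices to prove (14) in the parameterization of Section 4.1.

#### 5.2.1 Univariate Case

Let $p=1$. Consider sequences $\vartheta,\vartheta'\to\vartheta^\circ$ and a sequence $\delta>0$, with the sequence index suppressed. We prove the following.

*Claim.* If $\varphi_\vartheta(t)-\varphi_{\vartheta'}(t)=o(\delta)$ for almost every $t>0$, then $\mathcal D(\vartheta,\vartheta')=o(\delta)$. If also $\vartheta'=\vartheta^\circ$, then $\sum_gd(\boldsymbol\Lambda_g,\boldsymbol\Lambda^\circ_g)^4=o(\delta)$.

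Fix a component and drop $g$. Denote its skewness entries under $\vartheta$, $\vartheta'$ and $\vartheta^\circ$ by $a_j$, $a_j'$ and $a_j^\circ$. Let $k$ be the number of zeros among the $a_j^\circ$. For $\xi=0$ and for each nonzero value $\xi$ among the $a_j^\circ$, put
$$
\Delta_{\xi l}=\sum_{j:\,a_j^\circ=\xi}\{(a_j-\xi)^l-(a_j'-\xi)^l\},\qquad \Delta_*=\sigma^2-\sigma'^2+\kappa_2\Delta_{02}.
$$
Form the list
$$
\pi-\pi',\quad \mu-\mu',\quad \lambda-\lambda',\quad \psi-\psi',\quad \Delta_*,\quad \Delta_{0l}\ (l\le k+2,\ l\ne2),\quad \Delta_{\xi l}\ (\xi\ne0,\ l\le m_\xi). \tag{15}
$$
Let $M$ be the largest absolute value in these lists over all components, so that $M\to0$.

We first show that $\mathcal D\le CM$.

- For $\xi\ne0$, Lemma 5(b) with $e=0$ gives $\Delta_{\xi2}=O(M)$. The differences of $\sum_j a_j$ and of $\sigma^2+\kappa_2\sum_j a_j^2$ are therefore $O(M)$, and so $\|\boldsymbol\eta-\boldsymbol\eta'\|\le CM$.
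- Apply Lemma 5(a) with $e=0$ to each nonzero group, and with $e=2$ to the zero group when $k\ge2$. When $k=1$, the distance within the zero group is $|\Delta_{01}|$. Thus $d(\mathbf a,\mathbf a')^{r}\le CM$.
- If $k\le1$, then $|\Delta_{02}|\le2|\Delta_{01}|$. If $k\ge2$, Lemma 5(c) applies. In both cases, $|\sigma^2-\sigma'^2|^{r^*/2}\le CM$.

When $k\ge1$, Lemma 5(b) with $e=2$ and $F(x)=x^4$ also gives $\Delta_{04}=O(M)$. If $\vartheta'=\vartheta^\circ$, then $\Delta_{\xi2}$ and $\Delta_{04}$ are sums of squares and of fourth powers of the errors, so $d(\mathbf a,\mathbf a^\circ)^4\le CM$.

It remains to prove $M=o(\delta)$. Otherwise, pass to a subsequence on which $\delta\le CM$ and every entry of (15), divided by $M$, converges. At least one limit is nonzero.

Write $\chi$, $\tilde\chi$ and $\chi^\circ$ for the function (6) under $\vartheta$, $\vartheta'$ and $\vartheta^\circ$. Apply Lemma 5(b) to $F(x)=\zeta\{(\xi+x)s\}$, with $e=2$ for $\xi=0$ and $e=0$ otherwise. By Lemma 1(b), uniformly in real $s$,
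$$
\begin{aligned}
\log\chi(s)-\log\tilde\chi(s)={}&\frac{\Delta_*}2(is)^2+\sum_{l\le k+2,\ l\ne2}\frac{\kappa_l\Delta_{0l}}{l!}(is)^l\\
&+\sum_{\xi\ne0}\sum_{l\le m_\xi}\frac{\Delta_{\xi l}}{l!}s^l\zeta^{(l)}(\xi s)+o(M)(1+|s|)^{2q+2}.
\end{aligned}
$$
Hence $(\chi-\tilde\chi)/M\to L\chi^\circ$ pointwise, with $L$ as in Section 4.4. The convergence is bounded, because $|e^x-e^y|\le|x-y|\max(|e^x|,|e^y|)$ and $|\chi(s)|,|\tilde\chi(s)|\le e^{-cs^2}$.

The map $(\lambda,\psi)\mapsto\gamma$ in (5) is continuously differentiable into $L^1$. Its scores are $\log w-{\rm E}\log W$ and $-(w-{\rm E}W)/2$. It follows that, for every $t>0$,
$$
\frac{\varphi_\vartheta(t)-\varphi_{\vartheta'}(t)}M\to\sum_g\pi_g^\circ e^{i\mu_g^\circ t}R_g(t),
$$
where $R_g$ has the form (11) at $\vartheta^\circ$. In each component, $\dot\pi,\dot\mu,\dot\lambda,\dot\psi$ are the first four limits from (15), and
$$\alpha_0=\dot\pi/\pi^\circ-\dot\lambda\,{\rm E}\log W+\dot\psi\,{\rm E}W/2 .$$

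By hypothesis, the displayed limit vanishes almost everywhere, and by continuity it vanishes for all $t>0$. Lemma 3 gives $R_g=0$ for all $g$. Proposition 2 and $\kappa_l\ne0$ then show that every limit from (15) is zero. This contradiction proves the claim.

#### 5.2.2 Multivariate Case

Let $p\ge1$, and suppose that the first inequality in (14) holds in no neighbourhood. There are then sequences $\vartheta,\vartheta'\to\vartheta^\circ$ with $\delta=\mathcal D(\vartheta,\vartheta')>0$ and $\rho=o(\delta)$. Along a subsequence, $(\varphi_\vartheta-\varphi_{\vartheta'})/\delta\to0$ almost everywhere on $\mathbb R^p$. By Fubini's theorem, for almost every $\mathbf v$ this convergence holds at $t\mathbf v$ for almost every $t>0$.

Consider the following finitely many vectors and symmetric matrices: the vector and matrix blocks of $\boldsymbol\eta_g-\boldsymbol\eta_g'$, the matrices $\boldsymbol\Sigma_g-\boldsymbol\Sigma_g'$, and all differences between a column of $\boldsymbol\Lambda_g$ and a column of $\boldsymbol\Lambda'_g$. Along a further subsequence, each is either always zero or converges after normalization to unit norm. By excluding another null set, choose $\mathbf v$ so that:

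- $\mathbf v^\top\mathbf x\neq0$ for each limiting vector $\mathbf x$, and $\mathbf v^\top\mathbf A\mathbf v\ne0$ for each limiting matrix $\mathbf A$;
- the numbers $\mathbf v^\top\boldsymbol\mu_g^\circ$ are distinct;
- $\mathbf x\mapsto\mathbf v^\top\mathbf x$ is injective on the set consisting of $\mathbf 0$ and the columns of the $\boldsymbol\Lambda_g^\circ$.

The projection of $\vartheta^\circ$ along $\mathbf v$ then has distinct locations and the same $r_g$ and $r_g^*$. Eventually, projection shrinks each listed difference by at most a fixed factor. The value of $\mathcal D$ for the projected parameters is therefore at least $c\delta$, which contradicts the claim.

The second inequality follows in the same way, with $\vartheta'=\vartheta^\circ$ and $\delta=\sum_gd(\boldsymbol\Lambda_g,\boldsymbol\Lambda_g^\circ)^4$. This proves Proposition 3. ∎

### 5.3 A Minimum Distance Estimator

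From now on, $\Theta_0\subset\Theta$ is a compact set on which the locations fix the labels. That is, there are disjoint sets $A_1,\dots,A_G$ with $\boldsymbol\mu_g\in A_g$ throughout $\Theta_0$. This condition is vacuous for $G=1$, and it holds for every sufficiently small closed ball in $\Theta$.

Let $\hat\varphi_n$ be the empirical characteristic function. Following Heathcote (1977), let $\hat\vartheta$ be a measurable minimizer over $\Theta_0$ of $\|\hat\varphi_n-\varphi_\vartheta\|$, in the norm that defines $\rho$. This estimator does not use the multiplicities of the columns.

**Theorem 2.** *Every $\vartheta^\circ\in\Theta_0$ has a neighbourhood $\mathcal O$ such that, for all $n$, all $g$ and all $\vartheta\in\mathcal O\cap\Theta_0$,*
$$
{\rm E}_\vartheta\, d(\hat{\boldsymbol\Lambda}_g,\boldsymbol\Lambda_g)\le Cn^{-1/(2r_g)},\quad
{\rm E}_\vartheta\|\hat{\boldsymbol\Sigma}_g-\boldsymbol\Sigma_g\|\le Cn^{-1/r_g^*},\quad
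{\rm E}_\vartheta\|\hat{\boldsymbol\eta}_g-\boldsymbol\eta_g\|\le Cn^{-1/2}.
$$
*At the fixed point $\vartheta^\circ$, it also holds that ${\rm E}_{\vartheta^\circ}d(\hat{\boldsymbol\Lambda}_g,\boldsymbol\Lambda_g^\circ)=O(n^{-1/8})$.*

*Proof.* Because ${\rm E}_\vartheta\|\hat\varphi_n-\varphi_\vartheta\|^2\le1/n$, the triangle inequality gives ${\rm E}_\vartheta\,\rho(\hat\vartheta,\vartheta)\le2n^{-1/2}$.

Both $\mathcal D$ and $\rho$ are invariant under column permutations. Thus Proposition 3 applies to every $\vartheta'$ that enters its neighbourhood after such a permutation. The remaining points of $\Theta_0$ form a compact set, on which $\rho(\cdot,\vartheta^\circ)\ge c$ by Proposition 1 and continuity. For these points, $\rho(\vartheta',\vartheta)\ge c/2$ whenever $\vartheta$ lies in a small enough $\mathcal O$, while $\mathcal D$ is bounded.

Hence $\mathcal D(\vartheta',\vartheta)\le C\rho(\vartheta',\vartheta)$ for all $\vartheta'\in\Theta_0$ and $\vartheta\in\mathcal O\cap\Theta_0$. The second inequality in (14) extends to $\Theta_0$ in the same way. Substitute $\hat\vartheta$ and apply Jensen's inequality. ∎

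Theorems 1 and 2 together give the local minimax rates at every point of $\Theta$. The global rates follow.

**Corollary 1.** *Suppose that $\Theta_0$ has an interior point with $\boldsymbol\Lambda_g=\mathbf 0$. If $q\ge2$, then*
$$
\inf_{\hat{\boldsymbol\Lambda}_g}\sup_{\vartheta\in\Theta_0}{\rm E}_\vartheta\,d(\hat{\boldsymbol\Lambda}_g,\boldsymbol\Lambda_g)\asymp n^{-1/(2q+4)},\qquad
\inf_{\hat{\boldsymbol\Sigma}_g}\sup_{\vartheta\in\Theta_0}{\rm E}_\vartheta\|\hat{\boldsymbol\Sigma}_g-\boldsymbol\Sigma_g\|\asymp n^{-1/(q+2)} .
$$
*If $q=1$, both minimax risks are of order $n^{-1/2}$.*

*Proof.* For $q\ge2$, both $r$ and $r^*$ are at most $q+2$, with equality at $\boldsymbol\Lambda=\mathbf 0$. For $q=1$, we have $(r,r^*)=(1,2)$ everywhere. Apply Theorem 1 at the interior point, and cover $\Theta_0$ by finitely many neighbourhoods from Theorem 2. ∎

## 6 Standard Errors, Model Selection and Special Cases

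### 6.1 Standard Errors

**Corollary 2.** *The Fisher information for the free parameters at $\vartheta^\circ\in\Theta$ is nonsingular if and only if no $\boldsymbol\Lambda_g^\circ$ has two equal columns.*

*Proof.* The joint density of $\mathbf X$, $W$, $\mathbf U$ and the component label is smooth in $\vartheta$, with finite and continuous information. Hence $f_\vartheta$ has finite information and is differentiable in $L^1$.

Equal columns have equal scores, by permutation invariance, and so they make the information singular.

If the columns within each component are distinct, then $r_g=1$ and $r_g^*=2$ for all $g$. Proposition 3 gives
$$
\|\vartheta-\vartheta^\circ\|\le C\rho(\vartheta,\vartheta^\circ)\le C\|f_\vartheta-f_{\vartheta^\circ}\|_1
$$
near $\vartheta^\circ$. Along a null direction of the information, the right side would be $o(\|\vartheta-\vartheta^\circ\|)$. No such direction can therefore exist. ∎

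The information matrix needed for the standard errors proposed by Murray et al. (2017) is thus invertible throughout $\Theta$ for HTHu. For HTHm, invertibility requires distinct columns, but it does not require linearly independent ones.

### 6.2 Selection of $q$

A matrix with a zero column gives a distribution that already belongs to the model with $q-1$ hidden variables. The next result applies to every selection rule, including the BIC.

**Corollary 3.** *Let $G=1$ and $q\ge2$, and suppose that $\Theta_0$ has an interior point with $\boldsymbol\Lambda=\mathbf 0$. Within $\Theta_0$, consider deciding between "some column of $\boldsymbol\Lambda$ is zero" and "every column has length at least $\varepsilon_n$", where $\varepsilon_n>0$.*

(a) *If $n^{1/(2q+4)}\varepsilon_n\to0$, then for every rule the sum of the two worst-case error probabilities is at least $1-o(1)$.*

(b) *If $n^{1/(2q+4)}\varepsilon_n\to\infty$, then there is a rule for which this sum tends to zero.*

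*Proof.* In Construction B with $k=q$, the matrix $\boldsymbol\Lambda^b_\varepsilon$ has a zero column, and every column of $\boldsymbol\Lambda^a_\varepsilon$ has length at least $\varepsilon\min_j|a_j|$. Part (a) follows from (4) with $\varepsilon=\varepsilon_n/\min_j|a_j|$.

For (b), compare the length of the shortest column of $\hat{\boldsymbol\Lambda}$ with $\varepsilon_n/2$. An error requires $d(\hat{\boldsymbol\Lambda},\boldsymbol\Lambda)\ge\varepsilon_n/2$, so Markov's inequality and the upper bound in Corollary 1 apply. ∎

### 6.3 Special Cases

In the formulation of Sahu, Dey and Branco (2003), $q=p$ and $\boldsymbol\Lambda_g$ is diagonal. Then $\boldsymbol\Lambda_g={\rm diag}(\boldsymbol\Lambda_g\mathbf 1_q)$, so every parameter is a polynomial function of $\boldsymbol\eta_g$. By Theorem 2, every parameter is estimable at rate $n^{-1/2}$, uniformly on any $\Theta_0$ within this submodel. Both the diagonal and the single-column formulations are therefore regular, although their common generalization is not.

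The canonical fundamental skew-$t$ distribution (Arellano-Valle and Genton, 2005; Lee and McLachlan, 2016) is (2) with $1/W\sim{\rm gamma}(\nu/2,\nu/2)$, where $\nu>0$.

**Corollary 4.** *Theorems 1 and 2 and Corollaries 1–3 hold for canonical fundamental skew-$t$ components, with unknown $\nu_g$ in place of $(\lambda_g,\omega_g)$.*

*Proof.* Section 3 does not use the law of $W$. In Section 4.1, rescale by $\nu$ instead of $\omega$. The density in (5) then has $\psi=0$ and $\lambda=-\nu/2$, and ${\rm E}(W^{-z})$ is finite for ${\rm Re}\,z>0$. Thus (7) and Lemma 3 remain valid.

Lemma 4 was used twice. In Proposition 1, it is replaced by the fact that, for $z>0$, ${\rm E}|\sqrt W\,\mathbf v^\top\mathbf Y|^z$ is finite exactly when $z<\nu$. In Proposition 2, it served only to remove $\dot\psi$. Because $\psi$ is now fixed, all terms in $\dot\psi$ and $\psi-\psi'$ are absent. The remaining arguments are unchanged. ∎

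## 7 Illustrations

For $q=2$, Lemma 2(b) holds with $\mathbf a=(1,-1)$ and $\mathbf b=(0,0)$. An HTHm distribution with columns $\pm\varepsilon\mathbf v$ is therefore within Hellinger distance $O(\varepsilon^4)$ of a symmetric hyperbolic distribution.

For $q=4$, one may take
$$
\mathbf a=(1,1,-1,-1),\qquad \mathbf b=(2^{1/4},-2^{1/4},0,0).
$$
The odd power sums vanish, and both fourth power sums equal $4$. After the adjustment of $\boldsymbol\Sigma$ in Construction B, a distribution with four columns of length $\varepsilon$ is within $O(\varepsilon^6)$ of one with only two nonzero columns. At least of order $\varepsilon^{-12}$ observations are needed to tell them apart. Table 1 lists local rates for this value of $q$.

**Table 1.** Local minimax rates for $q=4$, where $\mathbf x,\mathbf y,\mathbf z$ are distinct nonzero vectors.

| Columns of $\boldsymbol\Lambda^\circ$ | Rate for $\boldsymbol\Lambda$ | Rate for $\boldsymbol\Sigma$ |
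|---|---|---|
| $\mathbf x,\mathbf y,\mathbf z,\mathbf 0$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\mathbf x,\mathbf x,\mathbf y,\mathbf z$ | $n^{-1/4}$ | $n^{-1/2}$ |
| $\mathbf x,\mathbf x,\mathbf x,\mathbf x$ | $n^{-1/8}$ | $n^{-1/2}$ |
| $\mathbf x,\mathbf y,\mathbf 0,\mathbf 0$ | $n^{-1/8}$ | $n^{-1/4}$ |
| $\mathbf x,\mathbf 0,\mathbf 0,\mathbf 0$ | $n^{-1/10}$ | $n^{-1/5}$ |
| $\mathbf 0,\mathbf 0,\mathbf 0,\mathbf 0$ | $n^{-1/12}$ | $n^{-1/6}$ |

By Theorem 2, the error at any one fixed parameter is $O(n^{-1/8})$. The slower rates in the last two rows come from parameters that approach $\boldsymbol\Lambda^\circ$ as $n$ grows, so an expansion at symmetry alone would not reveal them.

## 8 Conclusion

Minimax rates were determined for HTH and canonical fundamental skew-$t$ mixtures with a known number of components and distinct locations. With one hidden variable, the model is regular everywhere. With $q\ge2$, the best uniform rate for the skewness matrix near zero skewness is $n^{-1/(2q+4)}$. For a single component, this is also the column length below which $q$ cannot be selected reliably in the worst case. The mixing proportions, locations and tail parameters remain estimable at rate $n^{-1/2}$.

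The constants obtained herein depend on $p$, $q$, $G$ and the parameter set, and they are not explicit. The upper bounds concern a minimum distance estimator, and no rate is claimed for the maximum likelihood estimator. Components that share a location, and mixtures fitted with too many components, remain to be studied.

## References

Arellano-Valle, R. B. and Genton, M. G. (2005). On fundamental skew distributions. *Journal of Multivariate Analysis* 96, 93–116.

Azzalini, A. (1985). A class of distributions which includes the normal ones. *Scandinavian Journal of Statistics* 12, 171–178.

Azzalini, A. and Genton, M. G. (2008). Robust likelihood methods based on the skew-$t$ and related distributions. *International Statistical Review* 76, 106–129.

Chiogna, M. (2005). A note on the asymptotic distribution of the maximum likelihood estimator for the scalar skew-normal distribution. *Statistical Methods and Applications* 14, 331–341.

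Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics* 51, 62–95.

Hallin, M. and Ley, C. (2012). Skew-symmetric distributions and Fisher information – a tale of two densities. *Bernoulli* 18, 747–763.

Hallin, M. and Ley, C. (2014). Skew-symmetric distributions and Fisher information: the double sin of the skew-normal. *Bernoulli* 20, 1432–1453.

Heathcote, C. R. (1977). The integrated squared error estimation of parameters. *Biometrika* 64, 255–264.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46, 2844–2870.

Ho, N. and Nguyen, X. (2019). Singularity structures and impacts on parameter estimation in finite mixtures of distributions. *SIAM Journal on Mathematics of Data Science* 1, 730–758.

Hundrieser, S., Manole, T., Litskevich, D. and Munk, A. (2025). Local Poisson deconvolution for discrete signals. Preprint.

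Koosis, P. (1988). *The Logarithmic Integral I*. Cambridge University Press.

Lee, S. X. and McLachlan, G. J. (2016). Finite mixtures of canonical fundamental skew $t$-distributions. *Statistics and Computing* 26, 573–589.

Ley, C. and Paindaveine, D. (2010). On Fisher information matrices and profile log-likelihood functions in generalized skew-elliptical models. *Metron* 68, 235–250.

Murray, P. M., Browne, R. P. and McNicholas, P. D. (2017). Hidden truncation hyperbolic distributions, finite mixtures thereof, and their application for clustering. *Journal of Multivariate Analysis* 161, 141–156. arXiv:1707.02247.

Olver, F. W. J., Lozier, D. W., Boisvert, R. F. and Clark, C. W., eds. (2010). *NIST Handbook of Mathematical Functions*. Cambridge University Press.

Pólya, G. (1926). Bemerkung über die Integraldarstellung der Riemannschen $\xi$-Funktion. *Acta Mathematica* 48, 305–317.

Sahu, S. K., Dey, D. K. and Branco, M. D. (2003). A new class of multivariate skew distributions with applications to Bayesian regression models. *Canadian Journal of Statistics* 31, 129–150.

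Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48, 1981–2007.
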